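\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[square,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\val}{\operatorname{val}}

\title{A short proof of greedy optimality for Gold Grabbing\\
on complete multipartite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Gold Grabbing Game, two players take turns deleting a non-cut vertex of a connected weighted graph and keep its weight. Brand\~ao, Coelho da Silva and Nascimento showed that always taking a heaviest available vertex is optimal on the complete split graphs $CS_{(2,n)}$. We give a short direct proof of their theorem. We list the vertices so that, whatever has been played before, round $i$ offers a vertex at least as heavy as the $i$-th one on the list. The amounts this guarantees to the two players add up to the total weight, so neither can be improved. The proof works unchanged on every connected complete multipartite graph and gives the game value in closed form. We also show that every other connected graph has a weighting under which greedy play makes a non-optimal move.
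\end{abstract}

\section{Introduction}

The \emph{Gold Grabbing} game (GG) is played on a connected graph $G=(V,E)$ with weights $w\colon V\to\mathbb{Z}^+$. Alice plays the odd rounds and Bob the even ones. A round consists in deleting one vertex without disconnecting what remains, and the weight of that vertex is credited to the player who deleted it. Play continues until nothing is left, and each player tries to collect as much as possible.

The game goes back to the puzzle book of \citet{winkler}. On trees of even order, \citet{micek} proved that Alice can obtain a quarter of the total weight. \citet{seacrest} raised this to one half and conjectured the same bound for connected bipartite graphs of even order. Cases of the conjecture were settled by \citet{egawa} for $K_{m,n}$-trees and by \citet{boriboon} for blow-ups of trees and cycles. On arbitrary graphs the game is PSPACE-complete \citep{cibulka}.

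Beyond asking who wins, one may ask for the best moves, and in particular whether the \emph{greedy} rule of taking a heaviest available vertex finds them. \citet{sbpo} studied this rule on complete and complete bipartite graphs. The work closest to ours is that of \citet{source}. Write $CS_{(p,n)}$ for the \emph{complete split graph} obtained by joining every vertex of a $p$-clique to every vertex of an independent set of size $n$. Their main result (Theorem~8 there) is that greedy play is optimal on $CS_{(2,n)}$ for all $n\ge 1$ and all weights. Their proof, the only one we know of, first solves stars and derives identities and inequalities for the sum of the values of two stars. It then proceeds by induction, comparing the greedy move with each alternative in four cases, the last of which has three subcases.

In this note we prove the same theorem without comparing moves or computing the values of subgames. The starting point is the folklore argument for complete graphs: in round $i$, one of the $i$ heaviest vertices is still there. Cut vertices spoil this argument, but we show that one adjustment repairs it. It suffices to move a lightest vertex and its lightest neighbor to the end of the list. The only property of the graph we use is that each vertex is adjacent to an end of each edge. Hence the proof covers all connected complete multipartite graphs, including stars, $K_{m,n}$ and every $CS_{(p,n)}$. For $p\geq 3$, \citet{source} report preliminary results by an exchange argument and leave the proof to future work.

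Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:counter} shows that, on any connected graph that is not complete multipartite, some weighting leads greedy play to a non-optimal move. Section~\ref{sec:multi}, which does not depend on Section~\ref{sec:counter}, contains the whole proof of the main theorem. Section~\ref{sec:conclusion} collects consequences and questions.

\section{Preliminaries}
\label{sec:prelim}

Graphs are finite and simple, and $N=|V|$. A \emph{position} is a nonempty connected induced subgraph $H$ of $G$. A vertex $v$ is \emph{feasible} in $H$ if $H-v$ is connected or empty. Round $i$ of the game on $G$ is played in a position with $N-i+1$ vertices.

The \emph{margin} of a play is the weight collected by the player who starts minus the weight collected by the other. Following \citet{egawa} and \citet{source}, the \emph{game value} is given by $\val(\emptyset)=0$ and
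\begin{equation}\label{eq:val}
\val(H)=\max\{\,w(v)-\val(H-v) : v \text{ is feasible in } H\,\}.
\end{equation}
This is the usual minimax recurrence for the margin. Thus $\val(G)\ge d$ if Alice can force a margin of at least $d$, and $\val(G)\le d$ if Bob can force a margin of at most $d$.

A move is \emph{optimal} if it attains the maximum in~\eqref{eq:val}. It is \emph{greedy} if it takes a feasible vertex of largest weight, with ties broken arbitrarily. A \emph{greedy play} is one in which all moves of both players are greedy. We call the greedy strategy \emph{optimal} on a weighted graph $G$ if every move of every greedy play is optimal. In that case every greedy play is a sequence realizing $\val(G)$, which is the conclusion of the theorem of \citet{source}.

\subsection{Complete Multipartite Graphs}
\label{sec:order}

A graph is \emph{complete multipartite} if its vertices can be divided into parts so that two vertices are adjacent exactly when their parts differ. Induced subgraphs of such a graph are again complete multipartite. The graph $CS_{(p,n)}$ is the case of $p$ parts of size one and one part of size $n$.

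Given such a graph, connected and with $N\ge 2$, we fix a \emph{reference order} $v_1,\dots,v_N$ of its vertices as follows:
\begin{itemize}
\item $v_N$ is a lightest vertex;
\item $v_{N-1}$ is a lightest neighbor of $v_N$;
\item $v_1,\dots,v_{N-2}$ are the other vertices, with $w(v_1)\ge\dots\ge w(v_{N-2})$.
\end{itemize}
Figure~\ref{fig:example} shows this order on the running example of \citet{source}. The weights along it are $10,8,5,6,3$, so they need not be sorted.

\begin{figure}[h]
\centering
\begin{tikzpicture}[vertex/.style={draw,circle,minimum size=8mm,inner sep=0pt},thick]
\node[vertex,fill=gray!30,label=above:{$10$}] (a) at (-1.1,0) {$v_1$};
\node[vertex,fill=gray!30,label=above:{$6$}] (b) at (1.1,0) {$v_4$};
\node[vertex,label=below:{$8$}] (p) at (-2.3,-1.7) {$v_2$};
\node[vertex,label=below:{$5$}] (q) at (0,-1.7) {$v_3$};
\node[vertex,label=below:{$3$}] (r) at (2.3,-1.7) {$v_5$};
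\draw (a)--(b) (a)--(p) (a)--(q) (a)--(r) (b)--(p) (b)--(q) (b)--(r);
\end{tikzpicture}
\caption{A weighted $CS_{(2,3)}$, labeled in reference order. The two shaded vertices form the clique.}
\label{fig:example}
\end{figure}

\section{Greedy Approaches}

We first delimit the class of graphs on which the greedy strategy can be optimal for all weights, and then prove that it is optimal there.

\subsection{Counterexamples Outside the Class}
\label{sec:counter}

\citet{source} give a four-vertex split graph on which the greedy strategy fails. We adapt their example, with its weights in the same relative order, to any connected graph that is not complete multipartite. The first step of the proof is the well-known fact that such a graph contains an induced $P_4$ or an induced \emph{paw} (a triangle with a pendant vertex).

\begin{proposition}\label{prop:counter}
If $G$ is connected and not complete multipartite, then for some weighting of $G$ the greedy play is unique and contains a move that is not optimal.
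\end{proposition}

\begin{proof}
The relation ``equal or non-adjacent'' is not transitive on $V$, since otherwise its classes would make $G$ complete multipartite. So there are an edge $xy$ and a vertex adjacent to neither of its ends. By connectivity, some vertex $u$ is at distance exactly two from $\{x,y\}$, say along a path $u,c,x$. The position $H$ induced by $\{u,c,x,y\}$ has the edges $uc$, $cx$, $xy$ and possibly $cy$. Give $x,y,u,c$ the weights $1,2,3,4$, respectively.

As $c$ is a cut vertex of $H$, the greedy move in $H$ is $u$. The opponent can then take $c$, so $\val(H-u)\ge 4-(2-1)=3$ and $w(u)-\val(H-u)\le 0$. On the other hand, $H-y$ is the path $u,c,x$, whose value is $\max\{3-(4-1),\,1-(4-3)\}=0$. Hence $w(y)-\val(H-y)=2$, and $u$ is not optimal in $H$.

Finally, list the vertices outside $H$ as $u_5,\dots,u_N$ so that each has a neighbor in $H$ or earlier in the list, and put $w(u_k)=k$. All weights are distinct, and the greedy play deletes $u_N,\dots,u_5$ in turn and arrives at $H$.
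\end{proof}

\subsection{Optimality on Complete Multipartite Graphs}
\label{sec:multi}

Throughout this subsection, $G$ is a connected complete multipartite graph with $N\ge2$ vertices and reference order $v_1,\dots,v_N$.

\subsubsection{Preparatory Lemmas}

The first lemma is all the graph theory we need.

\begin{lemma}[Edges Dominate]\label{lem:edge}
If $xy$ is an edge, then every vertex of $G$ is adjacent to $x$ or to $y$. In particular, a vertex of a position $H$ is feasible whenever some edge of $H$ avoids it.
\end{lemma}

\begin{proof}
The ends $x$ and $y$ lie in different parts, so no vertex shares a part with both. It follows that any induced subgraph containing an edge is connected.
\end{proof}

The second lemma says what a player can count on in round $i$, regardless of the earlier moves.

\begin{lemma}[Round Guarantee]\label{lem:round}
For $1\le i\le N$, every position $H$ with $N-i+1$ vertices has a feasible vertex of weight at least $w(v_i)$.
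\end{lemma}

\begin{proof}
For $i=N$ this holds because $v_N$ is a lightest vertex. For $i=N-1$, the position is an edge and both ends are feasible. One of them is a neighbor of $v_N$ by Lemma~\ref{lem:edge}, so it weighs at least $w(v_{N-1})$.

Let $i\le N-2$. It suffices to find an edge of $H$ that avoids one of the vertices $v_1,\dots,v_i$ present in $H$. Exactly $i-1$ vertices of $G$ are missing from $H$, so at least one of $v_1,\dots,v_i$ is present. If only one is, then the others account for all the missing vertices, and $v_{N-1}v_N$ is the required edge. If two are present, say $x$ and $y$, take any edge of $H$ other than $xy$; it avoids $x$ or $y$. Such an edge exists because $H$ is connected and has at least three vertices.
\end{proof}

\noindent\textbf{Example (Figure~\ref{fig:example}).} Take $i=3$. If the first two rounds removed $v_1$ and $v_2$, then the edge $v_4v_5$ shows that $v_3$ is feasible. If they removed $v_4$ and $v_2$, then both $v_1$ and $v_3$ are present. Now $v_1$ is a cut vertex, but the edge $v_1v_5$ shows that $v_3$ is feasible.

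\subsubsection{Main Theorem}

It remains to add up the guarantees.

\begin{theorem}[Optimality of the Greedy Strategy]\label{thm:main}
Let $G$ be a connected complete multipartite graph with $N\ge 2$ vertices, for instance $CS_{(2,n)}$ with $n\ge1$. For every weighting, the greedy strategy is optimal on $G$, and in the reference order
\[
\val(G)=w(v_1)-w(v_2)+\dots+(-1)^{N-1}w(v_N).
\]
\end{theorem}

\begin{proof}
Put $A=\sum_{i\text{ odd}}w(v_i)$ and $B=\sum_{i\text{ even}}w(v_i)$. By Lemma~\ref{lem:round}, a greedy Alice collects at least $A$ against any opponent, and a greedy Bob collects at least $B$ against any opponent. The total weight is $A+B$, so she forces a margin of at least $A-B$ and he forces a margin of at most $A-B$. Hence $\val(G)=A-B$, and every greedy play has margin exactly $\val(G)$.

Each position $H$ is itself connected and complete multipartite, so every greedy play from $H$ has margin $\val(H)$; this is trivial if $H$ is a single vertex. Given a greedy move $v$ in $H$, complete it to a greedy play. Its margin is $\val(H)$, and the margin of the part after $v$ is $\val(H-v)$. Thus $\val(H)=w(v)-\val(H-v)$, that is, $v$ is optimal.
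\end{proof}

\noindent\textbf{Example (Figure~\ref{fig:example}).} Here $A=10+5+3=18$ and $B=8+6=14$, so the value is $4$, as computed by \citet{source}.

\begin{corollary}
On a connected complete multipartite graph of even order, a greedy Alice collects at least half of the total weight against any opponent.
\end{corollary}

\begin{proof}
For even $N$, the reference order satisfies $w(v_i)\ge w(v_{i+1})$ for every odd $i$. So $A\ge B$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The optimality of the greedy strategy on $CS_{(2,n)}$ comes down to a single bound, valid round by round and independent of the history of the game. The same bound handles all connected complete multipartite graphs. It also yields a formula for their value, which extends the formula for stars in Lemma~5 of \citet{source}.

Together, Theorem~\ref{thm:main} and Proposition~\ref{prop:counter} show that the greedy strategy is optimal on a connected graph for every weighting, in the move-by-move sense of Section~\ref{sec:prelim}, if and only if the graph is complete multipartite. In this sense they answer the three questions that close \citet{source}. Optimality holds on all complete split graphs. It does not hold on all threshold graphs, since the paw is one. The structural property that decides the matter is being complete multipartite.

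Two directions remain: (i) for a graph outside this class, to describe the weightings under which the greedy strategy is still optimal; and (ii) to decide whether $\val(G)$ can be computed in polynomial time on threshold graphs, or more generally on split graphs.

\end{document}
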